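# Possibilistic Propagation without Dempster's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsia axiomatized a family of conditioning rules called confidence transfers, selected Dempster's rule from it by a test of belief independence, and derived local computation in causal nets from that rule. We ask how much survives without the selection. Call a rule *admissible* if it inverts a commutative, strictly increasing, 1-Lipschitz conjunction. Such rules satisfy Hsia's axioms and pass his test. For any one of them, efficient propagation remains possible on polytrees that have a model under that rule. In contrast, deciding whether a conclusion holds in all models is coNEXP-complete, whether we allow all confidence transfers or only admissible rules. The lower bound holds for polytrees with at most two parents per node, at most 22 values per variable, and one observation. It persists under the promise that either every admissible model gives the conclusion confidence at least $1-\delta$, or some admissible model gives its *negation* confidence $1-\delta$, for any rational $0<\delta\le 1/2$.

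## 1 INTRODUCTION

A possibility distribution [Zadeh 78] on a finite set of worlds is a function $\pi$ into $[0,1]$ with maximum 1. It gives a proposition $\alpha$ the possibility $\Pi(\alpha)=\max\{\pi(\omega):\omega\in\alpha\}$ and the confidence $1-\Pi(\neg\alpha)$. A proposition is *believed* when its confidence is positive.

Hsia [94] builds a method of reasoning on these notions in three steps. First, his axioms (D1)–(D3) say that conditioning is a confidence transfer, which leaves a normalization rule to be chosen. Second, he tests candidate rules by asking whether two independent marginals always have a joint, and he keeps Dempster's rule. Third, he uses that rule to compute the conclusions of a causal net locally. He points out that the second step does not exclude all other rules.

Two questions follow. Can we still propagate if we pick another rule that passes the test? And can we avoid picking at all, and compute just those conclusions that the axioms and the net force on us?

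The answer to the first question is yes, for each admissible rule under which the net has a model (Theorem 2.2). Our main result answers the second (Theorems 5.1 and 5.2). We construct polytrees with bounded domains in which Dempster's rule gives a proposition $Q$ confidence at least $1-\delta$ after one observation. Either all confidence transfers that model the net believe $Q$, or an admissible rule reproduces every table and every independence of the net and gives $\neg Q$ confidence $1-\delta$. Recognizing the second case is NEXP-hard. So no polynomial-time algorithm, local or otherwise, computes the forced conclusions, and this needs no unproved hypothesis. A matching upper bound comes from guessing the ordering of the whole joint distribution.

Conditioning by inverting a conjunction goes back to Hisdal [78]. Fonck [94] and De Baets, Tsiporkova and Mesiar [99] study it for t-norms, whose associativity is what the local computation of Shenoy and Shafer [90] requires. These authors work with one rule at a time. Inference over all models of a net has been studied for credal networks, where it is NP-hard on polytrees with ternary variables and $\mathrm{NP}^{\mathrm{PP}}$-hard in general [Mauá et al. 13]. For general CP-nets it is PSPACE-complete [Goldsmith et al. 08]. In those settings the tables are imprecise or ordinal. Our tables are exact, and only the meaning of the conditioning bar is open.

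We exploit the discovery of Kraft, Pratt and Seidenberg [59] that an ordering of sets can obey de Finetti's cancellation axiom without being additive. The closest lower bound we know is that of Maly [22], who reduces succinct satisfiability to the existence of certain orderings of a succinctly described family of sets. Here the family is a full product space, and everything must be expressed by one query to a polytree with bounded domains. The resulting ordering must also be realized by a numerical rule with prescribed tables.

Section 2 defines models of a net and treats a single rule. Section 3 turns orderings into rules. Section 4 encodes satisfiability in a set of integer vectors. Section 5 builds the net and proves the main results, and Section 6 concludes.

## 2 CONFIDENCE TRANSFER IN CAUSAL NETS

In terms of possibilities, (D1) and (D2) say that whenever $\Pi(\alpha)>0$, the function $\Pi(\cdot\mid\alpha)$ is a possibility measure such that

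$$\Pi(\alpha\wedge\beta)\ge\Pi(\alpha\wedge\gamma)\ \Longrightarrow\ \Pi(\beta\mid\alpha)-\Pi(\gamma\mid\alpha)\ge\Pi(\alpha\wedge\beta)-\Pi(\alpha\wedge\gamma).\tag{I}$$

Axiom (D3) follows by taking $\beta=\top$. We call any such system of conditional measures a *confidence transfer*. By (I), conditioning on $\alpha$ preserves ties and strict inequalities among subsets of $\alpha$. In particular, $\Pi(\beta\mid\alpha)$ is 0 iff $\Pi(\alpha\wedge\beta)=0$, and is 1 iff $\Pi(\alpha\wedge\beta)=\Pi(\alpha)$.

An operation $\otimes$ on $[0,1]$ is *admissible* if

(**O1**) $a\otimes b=b\otimes a$, $\ a\otimes1=a$, and $a\otimes0=0$;

(**O2**) $0<a\otimes b-a'\otimes b\le a-a'$ whenever $a>a'$ and $b>0$.

Its rule of conditioning is given by Hisdal's equation

$$\Pi(\alpha\wedge\beta)=\Pi(\beta\mid\alpha)\otimes\Pi(\alpha).\tag{II}$$

Multiplication gives Dempster's rule.

By *Hsia's test* we mean the existence and uniqueness asserted in his Theorem 3.1. Given marginals for the rows $\alpha_i$ and the columns $\beta_j$ of a product frame, there must be exactly one joint in which conditioning on a possible union of rows leaves the column marginals unchanged, and vice versa.

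**Lemma 2.1.** Every admissible rule is a confidence transfer and passes Hsia's test.

**Proof:** For $b>0$, the map $a\mapsto a\otimes b$ is an increasing 1-Lipschitz bijection from $[0,1]$ to $[0,b]$. So (II) defines a possibility measure satisfying (I). Independence forces $\Pi(\alpha_i\wedge\beta_j)=\Pi(\alpha_i)\otimes\Pi(\beta_j)$. This joint is a solution because $\otimes$ is commutative and distributes over maximum. □

A *causal net* is a directed acyclic graph of finite-valued variables. Each variable has a table giving a rational possibility distribution for each valuation of its parents. The net is a *polytree* if it has no undirected cycle. A *model* of the net is a joint distribution, together with a confidence transfer, that satisfies the following conditions.

(**M1**) $\Pi(v\mid p)$ is the table entry for the value $v$ and the parent valuation $p$, whenever $\Pi(p)>0$.

(**M2**) Suppose $Z$ d-separates $U$ from $V$ [Pearl 88]. Then $\Pi(\beta\mid z\wedge\alpha)=\Pi(\beta\mid z)$ for every valuation $z$ of $Z$ and all propositions $\beta$ about $U$ and $\alpha$ about $V$ with $\Pi(z\wedge\alpha)>0$.

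Recall that d-separation is equivalent to separation in the moral graph of the smallest ancestral set containing $U\cup V\cup Z$ [Lauritzen et al. 90]. A model is *admissible* if its transfer comes from an admissible operation. The product of the tables gives *Dempster's model*.

List the variables in any order that puts parents first, and let $t_i$ be the table entry of the $i$th variable in the world $v_1\dots v_n$. In every model, $\Pi(v_i\mid v_1\dots v_{i-1})=t_i$ when the condition is possible. So an entry 1 leaves the possibility of the prefix unchanged, and a prefix is impossible exactly when one of its entries is 0. In an admissible model,

$$\pi(v_1\dots v_n)=t_n\otimes(t_{n-1}\otimes(\cdots\otimes t_1)).\tag{III}$$

Thus each admissible rule gives a net at most one model. It may give none.

Without associativity we cannot regroup (III) into potentials. We can, however, pass valuations as messages, as in the ordinal dynamic programming of Mitten [74].

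**Theorem 2.2. (Propagation under one rule)** Suppose a net with $n$ variables has a model under an admissible $\otimes$. Take a Markov tree in which each variable lies in some node together with its parents, and let $L$ be the total number of valuations of its nodes. For any partial valuation $\alpha$, we can compute $\Pi(\alpha)$ with at most $nL$ applications of $\otimes$, and a number of comparisons and other steps polynomial in $n$ and $L$.

**Proof:** Root the tree. For a node $C$, let $S$ be its intersection with its parent (empty at the root). Let $U$ be the other variables in its subtree, and $V$ the remaining variables. For each possible valuation $s$ of $S$, the node sends a valuation $u$ of $U$ that maximizes $\Pi(u\mid s)$ among those agreeing with $\alpha$.

The set of possible worlds does not depend on the rule, so ordinary propagation finds a valuation $v$ of $V$ with $\Pi(s\wedge v)>0$. By (M2), $\pi(u,s,v)=\Pi(u\mid s)\otimes\Pi(s\wedge v)$. Candidates $u$ can therefore be ranked by evaluating (III). The same identity, applied at a child, shows that substituting that child's message into a world whose replaced part agrees with $\alpha$ never lowers its possibility. Hence one candidate for each valuation of $C$ is enough. The root obtains a most possible world satisfying $\alpha$. □

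In a polytree the families themselves form a Markov tree, so $L$ is the size of the tables. Two runs decide whether $\Pi(\alpha\wedge Q)>\Pi(\alpha\wedge\neg Q)$, that is, whether $Q$ is believed given $\alpha$.

## 3 FROM ORDERINGS TO RULES OF CONDITIONING

Consider $N$ propositional primitives, and identify a valuation with its set of true primitives. We read $x\preceq y$ as "$x$ is at least as possible as $y$", and write $\sim$ for ties. A complete, transitive ordering is *separable* if

$$x\preceq y\iff x\cup z\preceq y\cup z\qquad\text{whenever }z\cap(x\cup y)=\varnothing.$$

A *signing* of a symmetric set $K$ of integer vectors containing 0 is a map $\sigma:K\to\{-,0,+\}$ with this property: whenever three vectors of $K$ sum to zero, their signs are either all 0 or include both $+$ and $-$. Consequently $\sigma(-u)=-\sigma(u)$. Also, if $u,v$ have nonnegative signs and $u+v\in K$, then $u+v$ has nonnegative sign, and has sign 0 only if both do. This is a variant of the cones used for qualitative probability [Fishburn 96].

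Divide the primitives into classes of sizes $R_i$. Let $\#x$ be the vector that counts the members of $x$ in each class. The *box* is the set of integer vectors $\Delta$ with $|\Delta_i|\le R_i$.

**Lemma 3.1.** The separable orderings in which singletons from the same class are tied are exactly those of the form $x\succeq y\iff\sigma(\#x-\#y)\ge0$, where $\sigma$ is a signing of the box.

**Proof:** A signing plainly defines such an ordering. Conversely, take such an ordering. Exchanging two primitives of one class gives a tie, so sets with equal counts are tied. To compare $x$ and $y$, replace them by initial segments of each class and cancel the intersection. The outcome depends only on $\#x-\#y$, and this defines $\sigma$.

If $u$, $v$ and $u+v$ lie in the box, the numbers $0,u_i,u_i+v_i$ can be translated together into $[0,R_i]$. So any three vectors of the box with sum zero are the cyclic differences of three sets. Transitivity now gives the signing property. □

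Taking classes of size one, we get the following for any separable ordering. If $x\cap y=x'\cap y'=\varnothing$, then

$$x\succeq x'\text{ and }y\succeq y'\ \Longrightarrow\ x\cup y\succeq x'\cup y',\tag{IV}$$

and the conclusion is strict if either premise is.

**Theorem 3.2. (Realization with prescribed marginals)** Let $0<\delta\le1/2$. Give the primitives integer weights $w_j\ge0$, and let $w(x)$ be the total weight of $x$. Let $\preceq$ be a separable ordering such that $\varnothing\prec\{j\}$ for all $j$, singletons of equal weight are tied, and $w(x)<w(y)$ implies $x\prec y$. Then there are a distribution $\pi$ inducing $\preceq$ and an admissible $\otimes$ such that

$$\pi(\{j\})=\frac{\delta}{1+w_j},\qquad \pi(x\cup y)=\pi(x)\otimes\pi(y)\quad\text{for all disjoint }x,y.$$

**Proof:** Let $h(s)=\delta/(1+s)$, and let $r(x)$ be the number of tie classes that precede $x$. Put $\theta_s=2^{-r(\{j\})}$ if some $j$ has weight $s$, and $\theta_s=0$ otherwise. Define $\pi(\varnothing)=1$ and

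$$\pi(x)=h(w(x))+\varepsilon\,\bigl(2^{-r(x)}-\theta_{w(x)}\bigr)\qquad(x\ne\varnothing).$$

For small $\varepsilon>0$, this induces $\preceq$ and has the required values on singletons. Its values on nonempty sets lie in $(0,\delta]$.

Consider the triples $(a,b,c)=(\pi(x),\pi(y),\pi(x\cup y))$ with $x,y$ disjoint and nonempty. They satisfy $0<c<\min(a,b)$ and $a+b\le1$. By (IV), $(a,b)$ determines $c$. We claim that for small $\varepsilon$, any two distinct triples satisfy

$$c-c'<(a-a')_++(b-b')_+,\tag{V}$$

where $s_+=\max(s,0)$.

If the right side is 0, this is the strict form of (IV). If the right side is positive and $c\le c'$, it is trivial. So let $x\cup y\prec x'\cup y'$, and write $s,t,s',t'$ for the weights of $x,y,x',y'$. Then $s+t\le s'+t'$. Note that whenever $x\prec x'$,

$$2^{-r(x\cup y)}-2^{-r(x'\cup y')}<2^{-r(x)-1}\le2^{-r(x)}-2^{-r(x')}.\tag{VI}$$

Suppose $s+t=s'+t'$. By (IV) and symmetry we may assume $x\prec x'$. Then $c-c'$ is $\varepsilon$ times the left side of (VI). For small $\varepsilon$, $a-a'$ is at least $\varepsilon$ times the right side, so (V) holds.

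Suppose $s+t<s'+t'$. By symmetry we may assume $s<s'$. If $t=t'=0$, then $c-c'$ and $a-a'$ have the same $h$ and $\theta$ terms, and (VI) again gives (V). Otherwise let $t''=\max(t,t')>0$. Since $h$ is decreasing and strictly convex,

$$\begin{aligned}h(s+t)-h(s'+t')&\le[h(s+t)-h(s+t'')]+[h(s+t'')-h(s'+t'')]\\&<(h(t)-h(t'))_++h(s)-h(s').\end{aligned}$$

This is (V) at $\varepsilon=0$, so (V) holds for small $\varepsilon$. The claim is proved.

Now put $\tilde c=(c-\lambda ab)/(1-\lambda)$. Choose $\lambda>0$ so small that (V) and $0<c<\min(a,b)$ remain true with $\tilde c$ in place of $c$. For $s,t\in[0,1]$, define

$$F(s,t)=\min\Bigl\{s,\ t,\ \min_{(a,b,c)}\bigl[\tilde c+(s-a)_++(t-b)_+\bigr]\Bigr\}.$$

This function is symmetric, and it is nondecreasing and 1-Lipschitz in each argument. We have $F(s,0)=0$, and $F(s,1)=s$ because $a+b\le1$. By (V), $F(a,b)=\tilde c$ for each triple. Hence $s\otimes t=\lambda st+(1-\lambda)F(s,t)$ is admissible, and $a\otimes b=c$. When $x$ or $y$ is empty, the required identity follows from (O1). □

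## 4 AN ENCODING OF SATISFIABILITY

An instance of Succinct 3SAT is a Boolean circuit that takes the binary index of a clause and returns its three literals. Deciding whether the formula so described is satisfiable is NEXP-complete [Papadimitriou and Yannakakis 86; Papadimitriou 94, Chapter 20]. We fix an instance and translate it in three stages.

**Names.** Code $\top$, $\bot$, the literals and the clauses by distinct strings of $n$ bits, and call every $n$-bit string a *name*. Let $\mathcal R$ consist of the following triples, where $\kappa$ ranges over $\{\top,\bot\}$:

- $(\nu,\kappa,\nu)$ and $(\kappa,\nu,\nu)$ for every name $\nu$;
- $(l,\neg l,\kappa)$ for every literal $l$;
- $(l_1,l_2,C)$ and $(C,l_3,\top)$ for every clause $C=l_1\vee l_2\vee l_3$.

A *good coloring* is a map $\chi$ from names to $\{+,-\}$ such that $\chi(\top)=+$, $\chi(\bot)=-$, and $\chi(\nu_3)\in\{\chi(\nu_1),\chi(\nu_2)\}$ for every triple of $\mathcal R$. A good coloring restricts to a satisfying assignment. Conversely, a satisfying assignment extends to a good coloring by giving $C$ the value of $l_1\vee l_2$.

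Membership in $\mathcal R$ is decided by a circuit of polynomial size. Writing its gates as inequalities, we obtain a system $G(\nu_1,\nu_2,\nu_3,z)\le0$ of affine inequalities with bounded integer coefficients. Its integer solutions are 0–1 vectors, and they project exactly onto $\mathcal R$.

**Data.** A *data vector* is an integer vector $\xi=(y^1,y^2,y^3,\hat y^1,\hat y^2,\hat y^3,z,f)$ with all entries in $[-2,2]$. The first six parts have $n$ entries each, and $f$ is a single entry. Let $m$ be the total number of entries.

For $s=1,2,3$, let $P_s$ be the set of data vectors with $y^s\in\{0,1\}^n$ and $\hat y^s=4y^s-2$ (entrywise) that also satisfy

$$\begin{aligned}P_1:&\quad y^2=0,\quad f=0;\\P_2:&\quad y^1=0,\quad f=0;\\P_3:&\quad f\in\{0,1\},\quad G(-y^1,-y^2,y^3,z)\le M_0f.\end{aligned}$$

Here $M_0$ is just large enough to make the last condition vacuous when $f=1$. The *name* of a point of $P_s$ is its part $y^s$. These sets have three properties.

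(**P1**) Every name occurs in $P_s$, and points of $P_s$ with different names differ by 4 in some entry.

(**P2**) Points of $P_s$ with the same name are joined within $P_s$ by at most $4m$ steps, each changing one entry by 1.

(**P3**) $(\nu_1,\nu_2,\nu_3)\in\mathcal R$ iff some points of $P_1,P_2,P_3$ with these names sum to zero.

(P1) is immediate. For (P2), change the unconstrained entries one at a time; in $P_3$, first raise $f$ to 1 and set its final value last. For (P3), a zero sum forces the third point to have $f=0$, $y^1=-\nu_1$ and $y^2=-\nu_2$, so the triple lies in $\mathcal R$. Conversely, given a triple of $\mathcal R$, take such a third point with $\hat y^1=2-4\nu_1$ and $\hat y^2=2-4\nu_2$. Take the second point to be zero outside $y^2,\hat y^2$, and the first to be minus the sum of the other two.

**Charges.** We next attach a label of fixed dimension to each data vector. The labels keep $P_1,P_2,P_3$ apart, and they let us split one point of each set into six short vectors. This is what will bound the domains in the net.

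A *charge* is an integer vector indexed by $\mathbb Z_{18}$ with sum zero. We use its entries $1,\dots,17$ as coordinates. With $\mathbf 1_k$ denoting an indicator vector, put

$$q_k=\mathbf 1_{k+1}-\mathbf 1_k\ \ (0\le k<18),\qquad b_k=q_{3k}+q_{3k+1}+q_{3k+2}\ \ (0\le k<6),\qquad a_s=b_{2s-2}+b_{2s-1}\ \ (1\le s\le3).$$

The only linear relations among the $q_k$ are the multiples of $\sum q_k=0$. Let

$$T=\{0,\ \pm q_k,\ \pm q_k\pm q_l,\ \pm b_k,\ \pm a_s\},$$

where $k=l$ is allowed.

Fix points $p_1\in P_1$ and $p_2\in P_2$ named $\top$, and $p_3\in P_3$ named $\bot$. Write $p_s=h_{2s-2}+h_{2s-1}$, where each $h_k$ has entries in $\{-1,0,1\}$. Let $K$ be the symmetric set of pairs $(t,\xi)$, with $t\in T$ and $\xi$ a data vector, subject to

$$t=\pm a_s\ \Rightarrow\ \pm\xi\in P_s,\qquad\qquad t=\pm b_k\ \Rightarrow\ \pm\xi=h_k.$$

Let $e_1,\dots,e_m\in K$ be the standard basis vectors of the data space, with charge 0. Let $g_k=(q_k,h_{k/3})$ if 3 divides $k$, and $g_k=(q_k,0)$ otherwise.

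**Lemma 4.1.** In polynomial time we can find integer linear forms $\ell_1,\dots,\ell_J$, including all coordinates, and polynomially bounded positive even integers $R_i$, such that $K$ is the set of integer vectors $u$ with $|\ell_i(u)|\le R_i$ for all $i$, and

$$|\ell_i(g_k)|\le R_i/2,\qquad\sum_{j}|\ell_i(e_j)|\le R_i/2.\tag{VII}$$

**Proof:** Regard the $q_k$ as edges of length 1 on the vertex set $\mathbb Z_{18}$, and the $b_k$ and $a_s$ as chords of length 2. An integer function $\varphi$ on the vertices defines the form $\varphi(t)=\sum\varphi(k)t_k$. Consider those $\varphi$ with $\varphi(0)=0$ that change by at most the length along each edge and chord. Their number is an absolute constant.

By duality and integrality for minimum-cost flows [Schrijver 86, Chapter 19], the maximum of $\varphi(t)$ over these functions equals the least total length of a signed sum of edges and chords equal to $t$. So the conditions $|\varphi(t)|\le2$ define $T$. Take these forms and the data coordinates, all with bound 2. They include all coordinates and satisfy (VII).

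Each remaining condition on $K$ is an inequality $c\cdot\xi\le\gamma$ required when $t$ is a particular chord $\tau$, together with its mirror image at $-\tau$. Give $\tau$ length 8, triple all other lengths, and let $\varphi$ be the distance from the tail of $\tau$. Every other path between the ends of $\tau$ now has length at least 9. Hence $\varphi(\tau)=8$, while $|\varphi(q_k)|\le3$ and $|\varphi(t)|\le6$ for $t\in T\setminus\{\pm\tau\}$. Add the form and bound

$$\ell(t,\xi)=M\varphi(t)+2c\cdot\xi,\qquad R=8M+2\gamma,\qquad\text{where }M=2\|c\|_1+|\gamma|+1.$$

At $t=\tau$, the condition $|\ell|\le R$ says exactly that $c\cdot\xi\le\gamma$. At $t\ne\pm\tau$ it is vacuous, since $6M+4\|c\|_1\le R$. Finally, $3M+2\|c\|_1\le R/2$ gives (VII). □

**Lemma 4.2.** If there is a good coloring, then $K$ has a signing with $\sigma(e_j)=0$ and $\sigma(g_k)=+$ for all $j,k$.

**Proof:** Each $t\in T$ is an integer combination of the $q_k$ whose coefficients have absolute sum at most 6, and this expression is unique. Let $H(t)$ be the sum of its coefficients. If $\xi\in P_s$ has name $\nu$, give $(a_s,\xi)$ the sign $\chi(\nu)$ for $s=1,2$, and $-\chi(\nu)$ for $s=3$. Give its negative the opposite sign. Give every other $(t,\xi)$ the sign of $H(t)$.

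Take three vectors of $K$ with sum zero. Their coefficient vectors sum to 0 or to $\pm(1,\dots,1)$. In the latter case the charges are $a_1,a_2,a_3$, up to a common sign. By (P3) the names form a triple of $\mathcal R$, so both signs occur.

In the former case the values of $H$ sum to zero. This settles the matter unless some charge is $\pm a_s$, say $a_s$. Its six coefficients must then be cancelled by the other two charges. Apart from $\pm a_s$, a charge has absolute sum at most 3 on these six positions, with equality only for $\pm b_{2s-2}$ and $\pm b_{2s-1}$. Two cases remain.

If the other charges are $-b_{2s-2}$ and $-b_{2s-1}$, the first vector is $(a_s,p_s)$, and the signs are $+,-,-$.

If they are $-a_s$ and 0, the vectors are $(a_s,\xi)$, $(-a_s,-\xi')$ and $(0,\xi'-\xi)$, with $\xi,\xi'\in P_s$. The entries of $\xi'-\xi$ lie in $[-2,2]$, so by (P1) the two names agree. The first two signs are therefore opposite. □

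## 5 THE LIMITS OF POSSIBILISTIC PROPAGATION

We now build the net. Fix a rational $0<\delta\le1/2$.

**The primitives.** For each form $\ell_i$, create three classes of $R_i$ primitives, with weights $3i+1$, $3i+2$ and $6i+3$. Create one more class of $100m$ primitives of weight 0, called *units*. Different classes have different weights. The primitives $X_1,\dots,X_N$ are roots of the net, with

$$\Pi(\neg X_j)=1,\qquad\Pi(X_j)=\delta/(1+w_j).$$

Define a linear map into count vectors, with the units in the last place, by

$$\Lambda(u,r)=\bigl((\ell_i(u),\ \ell_i(u),\ -\ell_i(u))_{i\le J},\ r\bigr).$$

Every $\Lambda(u,r)$ has total weight 0. For integer arguments, it lies in the box iff $u\in K$ and $|r|\le100m$.

**The base and its rivals.** The *base* $o$ is a set containing $8m+1$ units and half of every other class. It has two kinds of *rivals*.

- For $0\le k<18$, take a set $x_k$ with $\#x_k=\#o+\Lambda(g_k,-8m-1)$.
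- For each of the $2m$ vectors $\pm e_j$, take a set $o\mathbin\triangle D$ with $\#(o\mathbin\triangle D)=\#o+\Lambda(\pm e_j,1)$. The *block* $D$ is chosen to contain exactly one unit $d_D$, which lies outside $o$.

These sets exist by (VII). Moreover, the blocks can be chosen pairwise disjoint: in a class belonging to $\ell_i$, the pair $\pm e_j$ needs only $|\ell_i(e_j)|$ primitives from each half. Number the primitives so that every block is an interval.

**The other variables.** Add a chain $A_0\to A_1\to\dots\to A_N$, edges $X_j\to A_j$, and two Boolean children $E$ and $Q$ of $A_N$. Each $A_j$ has the 22 values $0,\dots,17$, *before*, *inside*, *after* and *dead*.

The chain reads the primitives in order. To the base and to each rival we assign a *run*, that is, a sequence of values of $A_0,\dots,A_N$. The run of $o$ is constantly *before*, and that of $x_k$ is constantly $k$. The run of $o\mathbin\triangle D$ is *before* while none of $D$ has been read, *inside* while only part of $D$ has been read, and *after* from then on.

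The table of $A_0$ gives 1 to $0,\dots,17$ and *before*. The table of $A_j$ gives 1 to each triple $(A_{j-1},X_j,A_j)$ that occurs in one of these runs, and to each triple with $A_j=$ *dead*. All other entries are 0. Finally, 0–1 tables make $E$ true iff $A_N\ne$ *dead*, and $Q$ true iff $A_N\ne$ *before*.

Call a valuation *legal* if it uses no zero entry. The value *dead* can always be entered and never left. Since the blocks are disjoint intervals, the legal worlds satisfying $E$ are exactly the base and the rivals, each with its run.

**Theorem 5.1. (Agreement or reversal)** Given an instance of Succinct 3SAT and a rational $0<\delta\le1/2$, the above net is constructed in polynomial time. It is a polytree with at most two parents per node and at most 22 values per variable, and it has the following properties.

(a) In Dempster's model, $\Pi(\neg Q\mid E)\le\delta$.

(b) If the instance is unsatisfiable, then $\Pi(\neg Q\mid E)<1$ in every model, and $\Pi(\neg Q\mid E)\le\delta$ in every admissible model.

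(c) If the instance is satisfiable, then there is an admissible model with $\Pi(Q\mid E)=\delta$.

**Proof of (a) and (b):** Take any model, and let $\pi(x)$ be its marginal on the primitives $X_j$. By the remarks preceding (III), $\pi$ is positive, $\pi(\varnothing)=1$, $\pi(\{j\})=\delta/(1+w_j)$, and

$$\Pi(E\wedge\neg Q)=\pi(o),\qquad\Pi(E\wedge Q)=\max\{\pi(x):x\text{ is a rival}\}.\tag{VIII}$$

Disjoint sets of roots are d-separated by the empty set. So by (M2) and (I), the ordering induced by $\pi$ is separable. Let $\sigma$ be its signing of the box (Lemma 3.1).

Suppose some rival $x$ and some unit $d\notin x$ satisfy $\pi(o)\le\pi(x\cup\{d\})$. Then $\pi(o)<\pi(x)$, so $Q$ is believed given $E$. In an admissible model we also get $\pi(o)\le\delta\otimes\pi(x)\le\delta\otimes\Pi(E)$, so that $\Pi(\neg Q\mid E)\le\delta$. It therefore suffices to assume

$$\pi(x\cup\{d\})<\pi(o)\quad\text{for every rival }x\text{ and every unit }d\notin x,\tag{IX}$$

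and to deduce that the model is not Dempster's and that the instance is satisfiable.

In Dempster's model, $\log_\delta\pi(x)$ is a linear function of $\#x$ in which each unit counts 1. Compose this function with $u\mapsto\Lambda(u,0)$. By (IX), the result exceeds $8m$ on each $g_k$ and has absolute value less than 2 on each $e_j$. But $\sum_kg_k=(0,p_1+p_2+p_3)$ is a sum of at most $6m$ vectors $\pm e_j$. This gives $144m<12m$, a contradiction, and (a) is proved.

Return to an arbitrary model satisfying (IX). For $u\in K$ and an integer $r$ with $|r|\le100m$, write $u\unrhd r$ if $\sigma(\Lambda(u,-r))\ge0$. Informally, $u$ is at least as surprising as $r$ units. As long as all vectors and numbers stay in these ranges, the signing property gives three rules:

- two such statements may be added, and $r$ may be lowered;
- either $u\unrhd0$ or $-u\unrhd0$;
- $u\unrhd1$ and $-u\unrhd0$ cannot both hold.

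By (IX), $g_k\unrhd8m$ and $\pm e_j\unrhd-2$. Add $g_{3k},g_{3k+1},g_{3k+2}$ in that order. The partial sums lie in $K$, so $(b_k,h_k)\unrhd24m$. Adding two of these gives $(a_s,p_s)\unrhd48m$.

For each $s$ and each name $\nu$, fix a vector $u_s(\nu)=(a_s,\xi)$ with $\xi\in P_s$ named $\nu$, using $\xi=p_s$ for the name of $p_s$. Let $(\nu_1,\nu_2,\nu_3)\in\mathcal R$, let $\{i,j,k\}=\{1,2,3\}$, let $\eta=\pm$, and let $0\le r,r'\le48m$. We claim that

$$\eta\,u_i(\nu_i)\unrhd r\ \text{ and }\ \eta\,u_j(\nu_j)\unrhd r'\ \Longrightarrow\ -\eta\,u_k(\nu_k)\unrhd r+r'-24m.\tag{X}$$

Indeed, by (P2), passing to another point with the same name loses at most $8m$. Pass to two of the three points supplied by (P3), and add. The sum is $-\eta$ times the third, from which we pass to $-\eta\,u_k(\nu_k)$. All numbers used lie between $-24m$ and $96m$.

We know that $u_1(\top)$, $u_2(\top)$ and $u_3(\bot)$ are $\unrhd48m$. Apply (X) to the triples $(\bot,\top,\bot)$, $(\top,\bot,\bot)$ and $(\top,\top,\top)$. It follows that $-u_1(\bot)$, $-u_2(\bot)$ and $-u_3(\top)$ are also $\unrhd48m$.

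For each name $\nu$, choose a sign $\chi(\nu)$ with $-\chi(\nu)u_3(\nu)\unrhd0$. Necessarily $\chi(\top)=+$ and $\chi(\bot)=-$. Let $\kappa\in\{\top,\bot\}$ have the color opposite to that of $\nu$. Applying (X) to $(\nu,\kappa,\nu)$ and $(\kappa,\nu,\nu)$ gives

$$\chi(\nu)u_1(\nu)\unrhd24m,\qquad\chi(\nu)u_2(\nu)\unrhd24m.$$

Now take a triple of $\mathcal R$ with $\chi(\nu_1)=\chi(\nu_2)=\eta$. By (X), $-\eta\,u_3(\nu_3)\unrhd24m$, and this forces $\chi(\nu_3)=\eta$. So $\chi$ is a good coloring, and the instance is satisfiable. □

**Proof of (c):** We define an ordering, realize it by a rule, and check (M1) and (M2).

The forms $\ell_i$ include the coordinates, so $\Lambda$ has an integer linear left inverse $\Lambda'$. Let $\sigma$ be the signing of Lemma 4.2. Give a vector $\Delta$ of the box the sign of the first nonzero item in the following list, or 0 if there is none:

1. the total weight of $\Delta$;
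2. the entries of $\Delta-\Lambda\Lambda'\Delta$, in order;
3. $\sigma(u)$, where $\Delta=\Lambda(u,r)$;
4. $r$.

Items 3 and 4 are defined whenever item 2 vanishes. Given three vectors with sum zero, the first item that is not zero for all three shows both signs. So this is a signing, and Lemma 3.1 gives a separable ordering. It satisfies the hypotheses of Theorem 3.2, which supplies $\pi$ and $\otimes$.

Give each legal world the possibility $\pi(x)$ of its set $x$ of true primitives, and give the other worlds possibility 0. Condition by (II). For every block $D$ and every $k$ we have

$$o\mathbin\triangle D\ \sim\ o\cup\{d_D\}\ \prec\ x_k.\tag{XI}$$

Hence $\Pi(E)=\pi(o)$ and $\Pi(E\wedge Q)=\delta\otimes\pi(o)$, which gives $\Pi(Q\mid E)=\delta$.

*Condition (M1).* Every set $x$ has a legal completion, so the priors of the $X_j$ are correct. Zero entries are plainly respected. Suppose another variable has entry 1 at $(p,v)$. In any legal world satisfying $p$, we can give this variable the value $v$ and choose its descendants anew, without changing $x$. So $\Pi(p\wedge v)=\Pi(p)$, as required.

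*Condition (M2).* Let $Z$ d-separate the nonempty sets $U$ and $V$, and let $\Pi(z)>0$. Call the variables of $Z$ *observed*. Let $W$ consist of $U\cup V\cup Z$, their ancestors, and all the $X_j$. Delete $Z$ from the moral graph of $W$. No component of the remaining graph meets both $U$ and $V$, so there are at least two components. Each family is a clique of the moral graph, so the legal valuations of $W$ extending $z$ form a Cartesian product over the components. Each such valuation has marginal possibility $\pi(x)$, where $x$ is its set of true primitives.

A *legal set* of a component is the set of true primitives $X_j$ in one of its legal valuations. Call the component *simple* if it has a legal set $y$ such that every legal set is tied with some $y\cup x'$, where $x'$ consists of primitives of the component outside $y$. We claim that every component is simple.

This is clear for a component without primitives. It is also clear for an isolated $X_j$ with $A_j\notin W$, where we take $y=\varnothing$. The primitives of any other component are the unobserved $X_j$ in an interval $i<j\le i'$ with no observed $A_j$ strictly inside. Here $A_i$ is observed or $i=0$, and $A_{i'}$ is observed or is the last chain variable in $W$.

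Suppose first that the observations allow $A_{i'}=$ *dead*. The run may then die at step $i+1$. So every set of primitives of the component is legal, and we take $y=\varnothing$.

Otherwise the run does not die in the interval, and either $A_{i'}$ is observed or $i'=N$. At least one of $A_i,A_{i'}$ is observed, since otherwise there would be only one component. If an observed end has a value in $0,\dots,17$ or the value *inside*, there is only one legal set. In the remaining case, every legal set is the restriction of $o$, or of some $o\mathbin\triangle D$ with $D$ contained in the interval. If the restriction of $o$ is not legal, all legal sets are tied, by (XI) and separability, and any of them serves as $y$. If it is legal, take it as $y$. The blocks that occur then contain no observed primitive, and (XI) ties each other legal set with $y\cup\{d_D\}$. This proves the claim.

Let $W_1$ be the union of the components meeting $U$, and $W_2$ the union of the others. Let $y$ be the union of the chosen sets of the components of $W_1$. Write $x(\cdot)$ for the set of true primitives of a valuation. By (IV), each legal valuation $\zeta_1$ of $W_1$ has $x(\zeta_1)\sim y\cup x'(\zeta_1)$, for some set $x'(\zeta_1)$ of primitives of $W_1$ outside $y$. For at least one $\zeta_1$ we can take $x'(\zeta_1)=\varnothing$. Separability and Theorem 3.2 now give, for every legal valuation $\zeta_2$ of $W_2$,

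$$\Pi(\zeta_1\wedge\zeta_2\wedge z)=\pi(x'(\zeta_1))\otimes\pi\bigl(y\cup x(\zeta_2)\cup x(z)\bigr).$$

The first factor has maximum 1. Maximizing over $\zeta_1$ satisfying $\beta$ and $\zeta_2$ satisfying $\alpha$, we get $\Pi(\beta\wedge\alpha\wedge z)=c_\beta\otimes\Pi(\alpha\wedge z)$, with $c_\beta$ independent of $\alpha$. This is (M2). □

The lower bound contained in this theorem is the best possible, even for unrestricted nets.

**Theorem 5.2. (Complexity of propagation without a chosen rule)** Given a causal net, a partial valuation $\alpha$ and a Boolean variable $Q$, it is coNEXP-complete to decide whether $\Pi(\alpha\wedge Q)>\Pi(\alpha\wedge\neg Q)$ in every model. The same is true for admissible models. Both problems remain complete for polytrees with at most two parents per node, at most 22 values per variable, and one observed variable.

**Proof:** Hardness is Theorem 5.1. We show that a counterexample can be found in nondeterministic exponential time. Treat the numbers $\pi(\omega)$ as unknowns. It suffices to impose (M2) when $\beta$ is a valuation of $U$. For each d-separation, each such $\beta$ and each $z$, introduce an unknown $c$ for the common conditional value. Guess the ordering of all these unknowns together with 0, 1 and the table entries. The possibility of every nonempty proposition is then a specified unknown.

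For admissible models, (M1) and (M2) reduce to the equations $\Pi(v\wedge p)=t\otimes\Pi(p)$ for table entries $t$, and $\Pi(\beta\wedge v\wedge z)=c\otimes\Pi(v\wedge z)$ for valuations $v$ of $V$. Unions of valuations follow by taking maxima. Introduce an unknown for $a\otimes b$ for each pair of the ordered numbers, and impose (O1) and (O2) on this grid. These conditions are linear, and any solution extends to an admissible operation by bilinear interpolation.

For general models, each instance of (M1) or (M2) is a *demand* that $\Pi(\beta\mid\gamma)=c$ for every possible $\gamma$ in a certain family. The family consists of all unions of some disjoint cells: the single cell $p$, or the cells $v\wedge z$. Add the demands $\Pi(\bot\mid\gamma)=0$ and $\Pi(\top\mid\gamma)=1$, whose cells are the worlds. A confidence transfer meets all demands iff every two demands applying to the same possible $\gamma$ satisfy (I). Indeed, in that case the demanded values extend by linear interpolation to a function of $\Pi(\gamma\wedge\beta)$ satisfying (I).

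The sets common to two families are the unions of disjoint atoms, which we find by merging overlapping cells. Condition (I) involves only $\Pi(\gamma\wedge\beta)$, $\Pi(\gamma\wedge\beta')$ and the positivity of $\Pi(\gamma)$. Each of these maxima is attained in one atom, so it suffices to check unions of at most three atoms.

In both cases, add the requirement $\Pi(\alpha\wedge Q)\le\Pi(\alpha\wedge\neg Q)$. We obtain a system of weak and strict linear inequalities of exponential size, whose feasibility is decidable in exponential time. □

Since EXP is contained in coNEXP, the time hierarchy theorem applies. There is a constant $c>0$ such that every algorithm that separates cases (b) and (c) of Theorem 5.1 takes time at least $2^{n^c}$ on some net of size $n$, for infinitely many $n$. The same holds for approximating the infimum of the confidence of $Q$ over admissible models within any fixed additive error below $1/2$, because that infimum is either 0 or at least $1-\delta$.

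## 6 CONCLUSION

Efficient propagation on polytrees extends from Dempster's rule to every admissible rule under which the net has a model. It does not extend to the conclusions that the rules have in common. Already on polytrees with bounded domains, a conclusion that Dempster's rule makes almost certain can be almost certainly denied by another rule that meets the same axioms, test, tables and independences. Deciding whether this happens is NEXP-hard.

The dissenting rule depends on the net, and it need not have a model of every other net. Our lower bound therefore does not apply if associativity is added to the axioms. It shows that an assumption of this kind does computational work that (D1)–(D3) and belief independence cannot do alone. We have not tried to minimize the number 22, and we do not know the complexity for polytrees in which every variable is Boolean.
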